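# A Short Proof of the Alternation Point Theorem for Minimum Training Error Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a numerical range is split into at most $k$ intervals so as to minimize Training Set Error (*TSE*), many thresholds can be discarded in advance. A theorem of Elomaa and Rousu says that it is enough to keep the *alternation points*, where the frequency order of the classes changes.

We prove the theorem by a single reassignment of the data, with no sliding of cut points, no case analysis, and no reduction to binary splits. Ties between class frequencies need care: if only strict reversals between neighboring values count as alternations, the statement fails on a sample of four points. Our proof gives the statement as printed whenever no tie hides a reversal. It gives it for every sample once ties are broken, or once alternations are tested between merged intervals.

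## 1. Introduction

Suppose that class-labeled points on the real line are to be summarized by at most $k$ intervals, each predicting one class, with as few mistakes as possible. The time needed to find the best intervals grows with the number of candidate thresholds. It therefore pays to know which candidates can be dropped before the search begins.

Elomaa and Rousu (2002a) answered this question in terms of alternation points. Their main result, Theorem 2 of that paper, asserts that for every $k\ge2$ some optimal partition with at most $k$ intervals cuts only at such points. Their proof moves one cut point at a time.

In this paper we move data instead. Each run of values within which the class order is never reversed is given, in one piece, to the best of the intervals that it touches. One then checks that the intervals remain intervals and that no error count rises. This is the whole proof.

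Section 2 fixes the notation. Section 3 reviews earlier pruning results and explains the difficulty with ties. Section 4 contains the new proof, together with short proofs of the two companion theorems of Elomaa and Rousu. Section 5 shows how the remaining candidates are found, and Section 6 concludes.

## 2. The Discretization Problem

A *sample* $S$ is a multiset of $n$ pairs $(x,y)$, with a value $x\in\mathbb R$ and a class $y\in\{1,\dots,m\}$. The points that share a value form a *bin*, and the bins are ordered by value. An *interval* is a nonempty union of consecutive bins. A *partition* divides $S$ into disjoint intervals, and the bin borders that separate them are its *cut points*.

For $P\subseteq S$, let $\delta_j(P)$ count the points of $P$ whose class is not $j$, and put $\delta(P)=\min_j\delta_j(P)$. The classes that attain this minimum are the *majority classes* of $P$. The Training Set Error of a partition is

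$$TSE\Bigl(\biguplus_i S_i\Bigr)=\sum_i\delta(S_i).$$

A *labeled* partition assigns a class to each interval, and hence to each bin. A bin $B$ with label $j$ contributes $\delta_j(B)$ errors. Thus *TSE* is the least total error over all labelings of the partition.

The *bounded-arity* problem is to minimize *TSE* over the partitions with at most $k$ intervals. In the *global* problem there is no such bound. On sorted data, dynamic programming solves the bounded-arity problem in $O(kmn)$ time (Fulton, Kasif & Salzberg, 1995; Auer, 1997; Birkendorf, 1997).

## 3. Earlier Work on Pruning Cut Points

Fayyad and Irani (1992) showed that entropy minimization never needs to cut inside a run of points of one class. Elomaa and Rousu (1999) extended this to other evaluation functions, *TSE* among them. They later showed that neighboring bins with equal class proportions need not be separated either (Elomaa & Rousu, 2000).

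For *TSE*, only the order of the class frequencies matters. Say that two sets $P$ and $Q$ *alternate* if for some classes $h$ and $j$

$$\delta_h(P)<\delta_j(P)\quad\text{and}\quad\delta_h(Q)>\delta_j(Q).$$

That is, $h$ is more frequent than $j$ in $P$ and less frequent in $Q$. Elomaa and Rousu (2002a) call the border between two adjacent bins an *alternation point* if these bins alternate. The intervals delimited by the alternation points are the *alternating segments*.

Their proof that these points suffice takes four adjacent sets $L,P,Q,R$, where $P$ and $Q$ do not alternate, and writes out the errors of the three binary splits. A distinction of two cases shows that the middle cut can be moved across $P$ or across $Q$ at no loss. The move is repeated until the cut reaches an alternation point or an end of the range being split. Finally, the result is carried from two intervals to $k$ through the binary partitions embedded in an optimal one. This is the closest earlier argument, and we know of no simpler one. The subject is also treated in two journal articles (Elomaa & Rousu, 2002b; 2003), whose full texts we have not consulted.

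In the presence of ties, the sliding need not end. Consider the following sample.

| Value | 1 | 2 | 3 |
|---|---|---|---|
| Classes of the points in the bin | X | X, Y | Y |

The middle bin alternates with neither neighbor, so there is no alternation point. Yet the uncut sample has error 2, while either cut gives error 1. The cut can only slide from one border to the other and back. Read literally, then, the theorem is false.

The cause is a *hidden alternation*: two nonadjacent bins alternate on classes $h$ and $j$, and these classes are tied in every bin between them. To account for this we compare all the bins of an interval.

**Definition** A *stretch* is an interval in which no two bins, adjacent or not, alternate.

Runs of one class are stretches, and so are runs of bins with equal class proportions. In standard terminology, the class frequency vectors within a stretch are pairwise comonotonic (Schmeidler, 1986).

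## 4. Pruning for Training Set Error by Reassignment

The three theorems below are numbered like their counterparts in Elomaa and Rousu (2002a). The main one is Theorem 2, whose proof uses only the definitions. We begin with the global problem.

**Theorem 1** *A partition has the globally minimum TSE if and only if, in each of its intervals, the bins have a majority class in common.*

**Proof** For an interval $I$, summing over its bins gives

$$\delta(I)=\min_j\sum_{B}\delta_j(B)\ \ge\ \sum_{B}\delta(B),$$

with equality exactly when one class is a majority class of all these bins. Adding over the intervals bounds *TSE* from below by the sum of $\delta(B)$ over all bins. The partition into single bins attains this bound. □

Every global optimum therefore cuts at all *majority alternation points*, the borders between bins with no majority class in common. If the intervals delimited by these points meet the condition of the theorem, they form the global optimum with the fewest intervals, as Elomaa and Rousu state. This is always so when each bin has just one majority class. The sample of Section 3 shows that the proviso cannot be omitted.

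We now turn to bounded arity.

**Theorem 2** *Let a sample be divided into stretches in any way. For every $k\ge1$, some TSE-optimal partition with at most $k$ intervals cuts only at the borders of these stretches.*

**Proof** Take an optimal partition, labeled with majority classes. Give each stretch $G$, in one piece, to one of the intervals that intersect it, choosing one whose label makes the fewest errors on $G$.

The stretches given to an interval are consecutive, because a stretch lying between two of them is contained in that interval and has nowhere else to go. Dropping the intervals that receive nothing, we obtain a labeled partition with at most $k$ intervals that cuts only at stretch borders.

No bin gains errors. Suppose that a bin $B$ of $G$ had label $j$ and now has label $h$. The old interval of $B$ was a candidate for $G$, so the differences $\delta_h-\delta_j$ on the bins of $G$ have sum at most zero. They do not take both signs, as $G$ is a stretch, so none is positive. Thus $\delta_h(B)\le\delta_j(B)$, and the new partition is optimal too. □

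Holding the labels fixed and sending each piece of data to its best label is the familiar assignment step of $K$-means-like algorithms. Chou (1991) uses it to partition unordered attribute values. Here a stretch may choose only among the intervals that it intersects, and this keeps the intervals contiguous.

The alternation point theorem now follows by naming the stretches. Part (a) below is the printed statement, with the obstruction of Section 3 excluded. Parts (b) and (c) make no assumption on the sample.

**Corollary** *For every $k\ge1$, the cut points of a TSE-optimal partition with at most $k$ intervals can be chosen from any one of the following sets:*

*(a) the alternation points, provided that no alternating segment contains a hidden alternation (in particular, if there are no ties);*

*(b) the borders at which the frequency ranking of the classes changes, when ties within each bin are broken arbitrarily;*

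*(c) the borders that remain when, starting from the bins, neighboring intervals that do not alternate are merged, one pair at a time and in any order.*

**Proof** We check that each set divides the sample into stretches.

(a) If two bins of an alternating segment alternate on $h$ and $j$, take a closest such pair. They are not adjacent, and $h$ and $j$ are tied in every bin between them. This is a hidden alternation.

(b) Bins with the same ranking do not alternate.

(c) If $\delta_h-\delta_j$ is nonzero on a bin of a stretch, it has the same sign on the whole stretch. So if two neighboring stretches do not alternate, no bin of one alternates with a bin of the other, and their union is a stretch. □

Version (c) is close to the way Elomaa and Rousu use the notion. Their proof applies it to adjacent subsets, and their linear-time preprocessing compares the data with an interval into which it is being merged.

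Finally, a border between stretches that do alternate cannot be discarded without looking at the rest of the sample. The construction is that of Elomaa and Rousu.

**Theorem 3** *Let $P$ and $Q$ be adjacent stretches, for instance bins, that alternate. There are bins $L$ and $R$ such that, for the sample $L,P,Q,R$ and $k=2$, cutting between $P$ and $Q$ is optimal and keeping $P\cup Q$ in one interval is not.*

**Proof** Let $\delta_h(P)<\delta_j(P)$ and $\delta_h(Q)>\delta_j(Q)$, and take $N>|P|+|Q|$. Let $L$ consist of $N$ points of class $h$, and $R$ of $N$ points of class $j$. Cutting between $P$ and $Q$, with labels $h$ and $j$, makes $e=\delta_h(P)+\delta_j(Q)$ errors.

Now consider a labeled partition with at most two intervals that keeps $P\cup Q$ together. If it mislabels $L$ or $R$, it makes at least $N$ errors. Otherwise its labels are $h$ and $j$, and it makes $\delta_h(P\cup Q)$ or $\delta_j(P\cup Q)$ errors. All three numbers exceed $e$. By Theorem 2, some optimal partition splits none of $L,P,Q,R$, and it must then cut between $P$ and $Q$. □

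## 5. On Finding the Stretches

The merging in part (c) can be done in one pass from left to right. Keep the class counts of the current stretch. If the next bin alternates with it, start a new stretch, and otherwise add the bin to it. For sorted data with $V$ bins, testing all pairs of classes takes $O(n+m^2V)$ time. This is also the cost of the pairwise test on adjacent bins.

If a bin alternates with the current stretch, it alternates with one of the bins of that stretch, since a nonzero sum has a term of the same sign. Hence the scan extends every stretch as far as possible. A subinterval of a stretch is again a stretch, so by induction on $i$, the first $i$ stretches of the scan reach at least as far as the first $i$ stretches of any other division. The scan therefore produces the fewest stretches possible.

Every division into stretches cuts at all alternation points. Consequently, under the proviso of part (a), the scan returns exactly the alternation points. On other samples it adds the fewest borders needed to obtain stretches. We have not measured how often this happens on real data.

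## 6. Conclusion

The sufficiency of alternation points comes from one operation: give each stretch to the best interval that it intersects. The operation handles all cut points and all arities at once, and it increases the error on no bin. It also shows what the theorem requires when frequencies are tied, namely that the class order is not reversed anywhere within a merged interval. A left-to-right scan guarantees this for every sample.
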